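# On the Universality of Total Range Minimization for Uncorrelated Sources with Equal Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract**—Symmetrically orthogonalized Bounded Component Analysis (BCA) separates uncorrelated sources by minimizing the total output range over orthogonal or unitary matrices. For equal source ranges, exact whitening and exact range estimates, this cost is the entrywise $\ell_1$ norm and depends only on the number of sources. We prove that it is nevertheless universal. Up to scale and an additive constant, every integer polynomial on an orthogonal group is the restriction of the total range to a submanifold, away from which the cost grows linearly. For bounded degree, the number of sources needed is polynomial in the number of variables and the sum of the coefficient magnitudes. When started near this submanifold with small steps, the BCA algorithm is captured and performs approximate gradient descent on the polynomial. Three worst-case consequences follow. Every compact real algebraic set defined over the integers occurs, up to homeomorphism, as a set of spurious local minima. Deciding whether a stationary point is a local minimum is coNP-hard. From an open set of initial points, small-step convergence can require a total step length exponential in a fixed power of the number of sources.

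**Index Terms**—Bounded component analysis, computational complexity, spurious local minima, symmetric orthogonalization, universality.

## I. INTRODUCTION

Output ranges have served as contrasts for blind source separation since the work of Pham [1]. Cruces [2] showed that bounded sources can be separated under a condition on their support, without independence, which led to Bounded Component Analysis (BCA).

Erdogan [3] studied the parallel BCA algorithm that whitens the mixtures and minimizes the total output range, with symmetric orthogonalization after each step. He proved that the global minima are the perfect separators. He also identified families of stationary points, classified the Householder family, and observed that the points he had found are stationary for the kurtosis contrast too. The nature of the remaining stationary points was left open.

Related criteria have simple landscapes. There are no spurious local optima for the extraction of one source by minimum range [4], or for the determinant-based range criteria of [5], [6]. Boumal [7] and Jin [8] proved the same for the fourth-power (kurtosis) contrast on the real orthogonal group. For the entrywise $\ell_1$ norm on that group, which is the total range of equal-range sources, Frerix and Bruna [9] conjectured that spurious local minima exist.

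In this article, we show that the total range contains *every* integer polynomial landscape as an attracting subsystem. The conjecture of [9] is a special case. Moreover, unless P = NP, the classification begun in [3] cannot be extended to a polynomial-time test covering all stationary points.

The result is in the spirit of Mnëv's universality theorem [10]. The closest landscape result known to us is [11], where arbitrary patterns are approximated on slices of a neural network loss by choosing the weights. Here the cost has no data or weights to choose. The copy is exact, and the algorithm is attracted to it.

Section II gives the setup, Section III the universality theorem, and Section IV its consequences for convergence. Section V concludes. The main lemma is proved in the Appendix.

*Notation:* $O(n)$ and $U(n)$ are the orthogonal and unitary groups. A matrix $X$ is tangent at $G$ if $G^HX$ is skew-Hermitian. We use the inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^HB$ and its norm $\|\cdot\|$. For real $A$, $\|A\|_1=\sum|A_{ij}|$. The symbols $\circ,\otimes,\oplus$ denote entrywise product, Kronecker product and direct sum. The one-sided directional derivative is $g'(G;X)$, and poly denotes a polynomial with absolute degree and coefficients.

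## II. SEPARATION SETUP FOR UNCORRELATED BOUNDED SOURCES

We use the model of [3]. There are $p$ complex sources, whose real and imaginary parts are uncorrelated and have equal variances. The convex hull of their joint support is an axis-parallel box. The mixtures are noiseless and exactly whitened, so the overall map $G$ from sources to outputs is unitary.

Let $r_j>0$ be the sum of the ranges of the real and imaginary parts of source $j$. The total output range is

$$J(G)=\sum_{i,j}r_j\big(|\operatorname{Re}G_{ij}|+|\operatorname{Im}G_{ij}|\big).\tag{1}$$

For real sources, (1) holds with $G\in O(p)$ and $r_j$ the range of source $j$. All results below hold in both settings.

As in [3], we assume that the data window contains the corners of the box. The algorithm is then

$$G^{(l+1)}=\mathcal P\big(G^{(l)}-\mu_lS^{(l)}\big),\qquad S^{(l)}\in\partial J(G^{(l)}),\tag{2}$$

where $\mu_l>0$ and $\mathcal P$ returns the nearest unitary matrix. Any choice of subgradients is allowed. Accordingly, $G$ is *stationary* if $G^HS$ is Hermitian for some $S\in\partial J(G)$. Such a point is fixed by (2) for this $S$ and small $\mu_l$.

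## III. TOTAL RANGE MINIMIZATION AS A UNIVERSAL OPTIMIZATION PROBLEM

*Definition 1:* Let $f$ and $g$ be functions on compact matrix groups. We call $f$ a *valley* of $g$, written $f\preceq g$, if there is a smooth embedding $\varphi$ of the first group into the second, with image $\mathcal V$, such that:

- the differential of $\varphi$ multiplies all lengths by one constant $\lambda\ge1$;
- $g(\varphi(U))=af(U)+b$ for constants $a>0$ and $b$;
- for some $c>0$,
$$g'(G;X+Y)\ge g'(G;X)+c\|Y\|\tag{3}$$
whenever $G\in\mathcal V$, $X$ is tangent to $\mathcal V$, and $Y$ is *normal*, meaning tangent to the second group and orthogonal to $\mathcal V$.

Condition (3) is the sharpness familiar from Lewis's active manifolds [12]. The relation $\preceq$ is transitive, because the differentials preserve orthogonality.

**Theorem 1:** Let $m\ge2$ and $d\ge1$, and let

$$f(U)=\sum_{k=1}^s|P_k(U)|,\qquad U\in O(m),$$

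where the $P_k$ are integer polynomials of degree at most $d$ in the entries of $U$. Let $N$ be $m^d+s$ plus the sum of the magnitudes of all their coefficients. There exist $n\le\operatorname{poly}(N)$ and a map $\varphi:O(m)\to O(n)$ with the following properties.

- If $p\ge n$ and $r_1=\dots=r_n$, then $U\mapsto\varphi(U)\oplus I_{p-n}$ makes $f$ a valley of $J$.
- Every entry of $\varphi(U)$ has magnitude at most $1/2$.
- The entries of $\varphi$ are polynomials of degree at most $d$ with rational coefficients, computable in time $\operatorname{poly}(N)$.

A single integer polynomial $P$ is covered, since $|P+R|=P+R$ on $O(m)$ when $R$ is the sum of its coefficient magnitudes. The second property keeps the valley far from separation: none of the first $n$ outputs draws more than a quarter of its power from one source.

### A. Penalties and Block Frames

Suppose that $\varphi$ satisfies the first condition of Definition 1 and that $g$ is $L$-Lipschitz. Suppose also that $h$ is constant on $\mathcal V$ and satisfies $h'(G;X+Y)\ge\kappa\|Y\|$ there. Directly from the definition,

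$$g(\varphi(\cdot))\preceq g+\Lambda h\qquad\text{whenever }\Lambda>L/\kappa.\tag{4}$$

In every application, $L$ and $1/\kappa$ will be polynomially bounded. We take $\Lambda\in\{1,2,4,\dots\}$ of polynomial size.

We also use two elementary facts. A normal vector satisfies $\|Y\|\le\|Y-X\|$ for every $X$ tangent to $\mathcal V$. A lower bound on a cost that is tight on $\mathcal V$ also bounds its directional derivatives there.

The intermediate costs have the form

$$[A,B]_E(G)=\sum_{(i,j)\in E}\big|(AGB^T)_{ij}\big|.$$

We omit $E$ when it is *full*, that is, when it contains all positions. Thus $[I,I]=\|\cdot\|_1$.

*Definition 2:* Let $M$ be a $\{0,\pm1\}$ matrix with $t$ columns, each having exactly $\nu$ nonzero entries, where $\nu$ is a power of four. Call its columns *variables* and its rows *blocks*, and say that $v$ meets $b$ if $M_{bv}\neq0$.

Let $q$ be the least power of two with $q\ge3t+1$, and put $K=q^2$. Let $\chi_z\in\{\pm1\}^K$, for $z\in\mathbb F_q^2$, be the characters of the additive group $\mathbb F_q^2$. They are orthogonal, with $\chi_z\circ\chi_{z'}=\chi_{z+z'}$ and $\chi_z(0)=1$.

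Assign to each variable $v$ three of the $q+1$ lines through the origin, using no line twice. At least two lines remain unassigned. Let $C_v$ be the union of the three lines without the origin, and choose $z_v\in C_v$. The *block frame* of $M$ is the matrix with orthonormal columns

$$(\nu K)^{-1/2}(Me_v)\otimes\chi_{z_v},\qquad v=1,\dots,t.$$

**Lemma 1:** If $A$ and $B$ are block frames with the same number of columns, then $[A,B]_E\preceq[I,I]_{E'}$ for some $E'$, which is full if $E$ is full. The embedding is affine with rational coefficients, its values have entries of magnitude at most $1/2$, and it is computable in time polynomial in the dimensions of $A$ and $B$.

*Proof:* See the Appendix.

### B. Proof of Theorem 1

*Step 1: From polynomials to affine functions.* For $1\le t\le d$, put $U_t=I_{m^{t-1}}\otimes U\otimes I_{m^{d-t}}$. Put $V_0=I$ and $V_t=V_{t-1}U_t=U^{\otimes t}\otimes I$. Embed $U$ as the orthogonal matrix

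$$U\oplus\bigoplus_{t=1}^d\frac15\begin{pmatrix}3I&4U_t\\4V_{t-1}&-3V_t\end{pmatrix}.\tag{5}$$

Along a tangent vector $U\Omega$, we have $\|\dot U_t\|^2=m^{d-1}\|\Omega\|^2$. Since $\operatorname{tr}\Omega=0$, we also have $\|\dot V_t\|^2=tm^{d-1}\|\Omega\|^2$. So (5) multiplies lengths by a constant.

For a matrix $G$ of this size, write $G^0,\dots,G^d$ for its diagonal blocks. Let $h(G)$ be the sum of the $\ell_1$ norms of the off-diagonal blocks and of the residuals

$$5G^t_{11}-3I,\qquad 5G^t_{12}-4I_{m^{t-1}}\otimes G^0\otimes I_{m^{d-t}}\qquad(t\ge1),$$
$$5G^1_{21}-4I,\qquad 3G^t_{21}+4G^{t-1}_{22}\qquad(t\ge2).$$

These all vanish on (5), so adding a vector tangent to (5) does not change $h'$.

Given a normal $Y$, put $\varepsilon=h'(G;Y)$. Subtract from $Y$ the vector tangent to (5) that has the same block $0$, and call the difference $Z$. Then $Z^t_{11}$, $Z^t_{12}$, $Z^1_{21}$ and the off-diagonal part of $Z$ have norms at most $\varepsilon$. Moreover,

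$$\|Z^t_{21}\|\le\tfrac43\|Z^{t-1}_{22}\|+\varepsilon,\qquad 4\|Z^t_{22}\|\le4\|Z^t_{11}\|+3\|Z^t_{12}\|+3\|Z^t_{21}\|.$$

The second inequality is obtained by differentiating the orthogonality of the two block rows. By induction, $\|Z^t_{22}\|\le3t\varepsilon$. Hence $\|Y\|\le\|Z\|=O(d^2\varepsilon)$.

Every monomial of degree $t$ is an entry of $V_t$, so each $3P_k$ is an integer affine function of (5). By (4), $f$ is a valley of a cost $\sum_k|\ell_k|$ in which every $\ell_k$ is an integer affine function.

*Step 2: From affine functions to block frames.* Rename the new variable $U$. Write each $\ell_k$ as a sum of at most $R$ terms of the form $\pm U_{ij}$ or $\pm1$. Embed $U$ as $G=U\oplus\dots\oplus U\oplus I_R$, with $R$ copies of $U$, and regard $I_R$ as $R$ scalar blocks. Using a different block for each term of $\ell_k$ gives

$$\ell_k(U)=\alpha_k^TG\beta_k,$$

where $\alpha_k$ and $\beta_k$ have entries in $\{0,\pm1\}$.

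Let $e_{ti}$ be coordinate vector $i$ of copy $t$. Let $h(G)$ be the $\ell_1$ norm of the off-diagonal blocks plus

$$\sum_{t\ge2}\sum_{i,j}\big|(e_{ti}+e_{1i})^TG(e_{tj}-e_{1j})\big|.$$

This seminorm vanishes on the image. If $Y$ is normal with first diagonal block $X_0$, then its scalar diagonal blocks vanish by tangency. It therefore differs from the tangent vector $X_0\oplus\dots\oplus X_0\oplus0$ by at most $2h(Y)$ in $\ell_1$ norm. Thus $\|Y\|\le2h(Y)$.

Apply (4), repeating each term of $h$ a total of $\Lambda$ times. We obtain a cost of the form $\sum_k|\alpha_k^TG\beta_k|$ with $\{0,\pm1\}$ vectors.

Let $\nu$ be the least power of four that is at least the number of terms. Form a matrix with rows $\alpha_k^T$, and append coordinate rows until every column has $\nu$ nonzero entries. Let $A$ be its block frame, and construct $B$ from the $\beta_k$ in the same way. Row $(k,0)$ of $A$ is $(\nu K)^{-1/2}\alpha_k^T$. The cost is therefore $\nu K[A,B]_E$, where $E$ consists of the positions $((k,0),(k,0))$.

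By Lemma 1, $f\preceq[I,I]_{E'}$ for some $E'$. It remains to deal with the positions that this cost ignores.

*Step 3: Masking the ignored positions.* Consider any cost $[I,I]_E$, with variable $U$. For each $(i,j)\notin E$, introduce sixteen new variables $\omega=(i,j,x,y)$, where $1\le x,y\le4$. Embed $U$ as $U\oplus I$, with the identity indexed by the new variables.

Define two block frames $A$ and $B$ from $\{0,1\}$ matrices with $\nu=4$:

- In both, an original variable $i$ meets the four blocks $(i,1),\dots,(i,4)$.
- In $A$, the variable $\omega=(i,j,x,y)$ meets $(i,x)$ and three private blocks.
- In $B$, it meets $(j,y)$ and three private blocks.

The submatrix of $AGB^T$ indexed by blocks $b,b'$ is

$$\frac1{4K}\sum_{v\text{ meets }b}\ \sum_{v'\text{ meets }b'}G_{vv'}\,\chi_{z_v}\chi_{z_{v'}}^T.$$

The sign matrices in this sum are mutually orthogonal. Pairing with one of them shows that the $\ell_1$ norm of the submatrix is at least $\frac K4\max|G_{vv'}|$. Equality holds if at most two coefficients are nonzero, because $|\xi+\eta|+|\xi-\eta|=2\max(|\xi|,|\eta|)$.

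At $G=U\oplus I$, there are three kinds of pairs $(b,b')$.

- Each $\omega$ meets both blocks of sixteen pairs. Their coefficients are $G_{\omega\omega}=1$ and at most one entry of $U$. The maximum is $1$, whatever $U$ is.
- Each $(i,j)\in E$ gives sixteen pairs whose only possible nonzero coefficient is $U_{ij}$.
- All remaining submatrices vanish.

Let $\mathcal Z$ be the set of off-diagonal positions outside the block occupied by $U$. Each position in $\mathcal Z$ occurs in its own pair of the third kind. For $(\omega,\omega')$, use two private blocks. For $(\omega,j)$, use a private block of $\omega$ and a block $(j,y')$ of $B$ that $\omega$ does not meet. The case $(i,\omega)$ is symmetric. Consequently,

$$[A,B](G)\ge4K\sum_{(i,j)\in E}|G_{ij}|+4K\sum_\omega G_{\omega\omega}+\frac K4\sum_{(v,v')\in\mathcal Z}|G_{vv'}|,$$

with equality at every $U\oplus I$. Normal vectors are supported on $\mathcal Z$, so $[I,I]_E\preceq[A,B]$. The set of positions is now full, and Lemma 1 gives $[A,B]\preceq\|\cdot\|_1$ on some $O(n)$.

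*Step 4: The total range.* Embed $G\in O(n)$ as $G\oplus I_{p-n}$. On the image, $J=r_1\|G\|_1+\sum_{j>n}r_j$. A normal vector involves only imaginary parts and off-diagonal real parts outside the leading block. These coordinates vanish on the image, so (3) holds with $c=\min_jr_j$.

We have used a fixed number of polynomial-time constructions. Every embedding after (5) is affine with rational coefficients, and the last use of Lemma 1 gives the bound $1/2$. ∎

## IV. CONVERGENCE ANALYSIS RESULTS FOR THE SYMMETRICALLY ORTHOGONALIZED ALGORITHM

We first show that a valley governs the iterations (2) in its neighborhood.

**Theorem 2:** Let $f\preceq J$, with embedding $\varphi$ and image $\mathcal V$, and put $\rho_l=\operatorname{dist}(G^{(l)},\mathcal V)$. There are constants $\delta,\bar\mu,c_1,C>0$, depending on the valley, with the following property. If $\rho_0\le\delta$ and all $\mu_l\le\bar\mu$, then for every choice of subgradients:

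- *Capture:* For all $l$, we have $\rho_l\le\delta$ and
$$\rho_{l+1}\le\max\{\rho_l-c_1\mu_l,\ C\mu_l\}.$$
In particular, $\rho_l\to0$ if $\mu_l\to0$ and $\sum\mu_l=\infty$.
- *Simulation:* Suppose that $f$ is smooth, and let $\varphi(U^{(l)})$ be the point of $\mathcal V$ nearest to $G^{(l)}$. Then
$$U^{(l+1)}=U^{(l)}-\frac a{\lambda^2}\mu_l\big(\operatorname{grad}f(U^{(l)})+\eta_l\big),\qquad\|\eta_l\|\le C(\sqrt{\rho_l}+\mu_l).\tag{6}$$

*Proof:* Let $L$ be a Lipschitz constant of $J$. Let $G$ be an iterate at a small distance $\rho$ from $\mathcal V$, with nearest point $\bar G$. Then $G-\bar G=Y+O(\rho^2)$ for a normal vector $Y$ at $\bar G$. Convexity of $J$ and (3) give

$$J(G)\ge J(\bar G)+c\rho-O(\rho^2).\tag{7}$$

Let $S\in\partial J(G)$, and let $S_T$ be its component tangent to the group at $G$. We have $\langle S,G-\bar G\rangle\ge J(G)-J(\bar G)$ and $\langle S-S_T,G-\bar G\rangle=O(\rho^2)$. Hence $\langle S_T,G-\bar G\rangle\ge c\rho/2$ for small $\rho$.

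The next iterate is $G^+=G-\mu S_T+O(\mu^2)$, and

$$\|G-\mu S_T-\bar G\|^2\le\rho^2-c\mu\rho+L^2\mu^2.$$

If $\rho\ge2L^2\mu/c$, the new distance is at most $\rho-c\mu/4+O(\mu^2)$. Otherwise it is $O(\mu)$. Taking $\bar\mu$ small proves the first assertion.

The nearest-point map is smooth near $\mathcal V$. Its differential at $\bar G$ is the orthogonal projection $\Pi$ onto the tangent space of $\mathcal V$. Thus

$$\bar G^+=\bar G-\mu\Pi S+O(\mu\rho+\mu^2).$$

Since $J$ is a norm, the function $\psi=J-\langle S,\cdot\rangle$ is nonnegative and vanishes at $G$. Hence $\psi(\bar G)\le2L\rho$. On $\mathcal V$, it is smooth with a Hessian bound $H$ independent of $S$. Nonnegativity then gives $\|\operatorname{grad}_{\mathcal V}\psi\|^2\le2H\psi$. Therefore $\Pi S=\operatorname{grad}_{\mathcal V}J(\bar G)+O(\sqrt\rho)$, and applying $\varphi^{-1}$ gives (6). ∎

Inequality (7) also shows that $\varphi(U)$ is a local minimum of $J$ exactly when $U$ is a local minimum of $f$. The next theorem collects three consequences.

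**Theorem 3:** Let all $r_j=1$.

- *Sets of spurious minima:* Let $\mathcal A\subset\mathbb R^k$ be a nonempty compact set defined by integer polynomial equations. For some $p$, there is an open subset of the group on which the set of minimizers of $J$ is homeomorphic to $\mathcal A$. All entries of these minimizers have magnitude at most $1/2$.
- *Classification of stationary points:* Given $p$ and a rational stationary point $G\in O(p)$, it is coNP-hard to decide whether $G$ is a local minimum of $J$.
- *Slow convergence:* For every $k\ge1$, there are $p\le\operatorname{poly}(k)$, a local minimum $G_*$, a nonempty open set of initial points, and $\bar\mu>0$ with the following property. If $\mu_l\le\bar\mu$, $\mu_l\to0$ and $\sum\mu_l=\infty$, the iterates converge to $G_*$. However, $J(G^{(l)})-J(G_*)$ stays above half its initial value as long as
$$\mu_0+\dots+\mu_{l-1}\le 2^k/(4p).$$

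*Proof: Sets of spurious minima.* Choose an integer $R$ with $\mathcal A\subset(-R,R)^k$, and partition $U\in O(2k)$ into $2\times2$ blocks. Let $f$ be the sum of the absolute values of:

- the entries outside the diagonal blocks;
- the differences $U_{2t-1,2t-1}-U_{2t,2t}$;
- the defining polynomials of $\mathcal A$, evaluated at $x_t=RU_{2t,2t-1}$.

Consider the open set where the diagonal of $U$ is positive. There, the zeros of $f$ are the direct sums of rotations by angles $\theta_t\in(-\pi/2,\pi/2)$ with $(R\sin\theta_t)_t\in\mathcal A$. Apply Theorem 1, and use (7) in a thin tube over this open set.

*Classification of stationary points.* We use the quartic device of Murty and Kabadi [13]. Let $\Gamma$ be the adjacency matrix of a graph with $k$ vertices and independence number $\alpha$. The Motzkin–Straus theorem [14] states that the minimum of $y^T(I+\Gamma)y$ over the probability simplex is $1/\alpha$. For an integer $1\le t\le k$, the quartic form

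$$P(x)=t\,(x\circ x)^T(I+\Gamma)(x\circ x)-\|x\|^4$$

is therefore nonnegative exactly when $\alpha\le t$. Deciding this inequality is coNP-complete.

On $O(k+1)$, put $x_i=U_{i,k+1}$ for $i\le k$, and $f=P(x)+1\ge0$. The map $U\mapsto x$ is open at $I$, and $P$ is homogeneous. So $I$ is a local minimum of $f$ exactly when $\alpha\le t$.

Theorem 1 computes the rational matrix $G=\varphi(I)$ in polynomial time, and $G$ is a local minimum of $J$ under the same condition. Finally, $\operatorname{grad}f(I)=0$, so (3) gives $J'(G;\cdot)\ge0$ on the whole tangent space. By the Hahn–Banach theorem, some subgradient is orthogonal to that space. Thus $G$ is stationary.

*Slow convergence.* We use angle doubling, as in Nesterov's Chebyshev–Rosenbrock functions [15]. With $R_\theta$ the plane rotation by $\theta$, consider the closed curve

$$R_\theta\oplus R_{2\theta}\oplus\dots\oplus R_{2^k\theta}\quad\text{in }O(2k+2).$$

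Let $h(U)$ be the $\ell_1$ norm of the off-diagonal blocks plus $\sum_{t<k}\|U_{t+1}-U_t^2\|_1$, where $U_0,\dots,U_k$ are the diagonal blocks.

If these blocks have angular velocities $\tau_t$, the last sum has derivative at least $\sqrt2\sum|\tau_{t+1}-2\tau_t|$. After subtracting a vector tangent to the curve, we may assume $\tau_k=0$. Then $\sum|\tau_t|\le\sum|\tau_{t+1}-2\tau_t|$. Hence (4) applies with $\kappa=1$, and Theorem 1 gives

$$1+\cos\theta\ \preceq\ |1+U_{11}|+2h(U)\ \preceq\ J$$

with $p\le\operatorname{poly}(k)$. The resulting curve has speed at least $2^k$ in the parameter $\theta$.

Let $G_*$ be the point with $\theta=\pi$. Start in a thin tube over $\pi/4<\theta<\pi/3$. By (6),

$$\theta_{l+1}=\theta_l+\gamma\mu_l(\sin\theta_l+\epsilon_l)$$

for a constant $\gamma>0$, where $\epsilon_l\to0$. For small $\delta$ and $\bar\mu$, we also have $|\epsilon_l|\le1/2$. Thus $\theta_l$ stays in $[\pi/4,7\pi/4]$ and converges to $\pi$. Since $\rho_l\to0$, the iterates converge to $G_*$.

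Every subgradient has norm at most $\sqrt2p$. For small $\delta$ and $\bar\mu$, this gives $|\theta_{l+1}-\theta_l|\le2p\mu_l/2^k$. During the stated period, therefore, $0<\theta_l<\pi/3+1/2<\pi/2$. By (7), the excess cost is then greater than $a$. Its initial value is less than $2a$ if the tube is thin enough. ∎

## V. CONCLUSION

The stationary points identified in [3] form a subset of those of the kurtosis contrast. The full total range landscape is much richer. Given enough sources of equal range, it contains every integer polynomial landscape on an orthogonal group, including the real kurtosis landscape $-\sum U_{ij}^4$, and the algorithm follows each of them locally.

These are worst-case results. The polynomial bound on the number of sources is large, and the dynamical statements require small steps and a start near the valley. They do not determine how often a random initialization fails.

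## APPENDIX

*Proof of Lemma 1:* We complete a frame to an orthogonal matrix and hold the added columns in place by heavily weighted terms. The weights are then produced by replicating rows.

Call $B$ *expansive* if $\|Bx\|\ge\|x\|$ for all $x$. A *weight matrix* is diagonal with entries in $\{1,2,4,\dots\}$. Since $[A,B]_E(G)=[B,A]_{E^T}(G^T)$, every reduction may be applied on either side.

The normal vectors of the embedding $U\mapsto U\oplus I$ are

$$\begin{pmatrix}0&Z\\-Z^TU&\Omega\end{pmatrix},\qquad\Omega^T=-\Omega.\tag{8}$$

### A. A Rigid Matrix

Let $F$ be the classical circulant weighing matrix of order 7 and weight 4 [16], normalized to be orthogonal. With indices modulo 7,

$$F_{ii}=-\tfrac12,\qquad F_{i,i+s}=\tfrac12\quad(s=1,2,4),$$

and all other entries are zero. The supports of any two rows, and of any two columns, share exactly two positions. Call a row index $o$ *live* if $F_{o0}\ne0$, and *dead* otherwise. Four indices are live.

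**Lemma 2:** A tangent vector $X$ at $F$ that vanishes on the zeros of $F$ is zero.

*Proof:* Write $X_{ij}=\xi_{ij}F_{ij}$. If rows $i,i'$ share columns $j,j'$, differentiating row and column orthogonality gives

$$\xi_{ij}+\xi_{i'j}=\xi_{ij'}+\xi_{i'j'},\qquad \xi_{ij}+\xi_{ij'}=\xi_{i'j}+\xi_{i'j'}.$$

So opposite corners of this rectangle have equal $\xi$.

Rows $i$ and $i+s$ share columns $i+s$ and $i+2s$. Hence $\xi_{i,i+s}=\xi_{i+s,i+2s}$ and $\xi_{i,i+2s}=\xi_{i+s,i+s}$. The first relation makes $\xi$ constant on each of the three off-diagonals. The second equates each of them with the main diagonal. Thus $X$ is a multiple of $F$, and tangency gives $X=0$. ∎

### B. Removing Weights

**Lemma 3:** Let $D$ be a weight matrix and let $B$ be expansive. Then $[D,B]_E\preceq[I,B\oplus I]_{E'}$, where $E'$ is full if $E$ is. The new dimension is polynomial in the dimension and entries of $D$. If all weights are at least 2, the embedded matrices have entries of magnitude at most $1/2$.

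*Proof:* Suppose that row $i$ of $U$, denoted $u^T$, has weight $2w$. Add six columns, and replace this row by the seven rows of $F(u^T\oplus I_6)$, each with weight $w$. Extend the other rows by zeros and replace $B$ by $B\oplus I_6$. The four live rows inherit the selected positions of row $i$. All positions in the dead rows and the new columns are selected.

For a general matrix $G$ of the new size, let $G_7$ be its seven new rows. Let $\hat U(G)$ be obtained by replacing them by the single row $(Fe_0)^TG_7$ and deleting the new columns. By the triangle inequality, the new cost is at least

$$[D,B]_E(\hat U(G))+2w\sum_{j=1}^6\langle Fe_j,g_j\rangle+h(G).$$

Here $g_j$ is new column $j$ of $G_7$. The seminorm $h$ collects the cost of the dead rows in the old columns and the cost of the prescribed zeros in the new columns. Equality holds on the image.

The embedding is $U\oplus I_6$ multiplied by a fixed orthogonal matrix, so (8) describes its normal vectors $Y$. They satisfy $\hat U(Y)=0$, and the middle term has derivative $2w\operatorname{tr}\Omega=0$.

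If $h(Y)=0$, then $Z$ has at most one nonzero row, say $z^T$ in position $i$, and

$$F\begin{pmatrix}0&z^T\\-z&\Omega\end{pmatrix}$$

vanishes on the zeros of $F$. Lemma 2 gives $Y=0$. Compactness now gives (3).

Repeat until all weights equal one. A row of weight $2^k$ becomes $7^k\le(2^k)^3$ rows, and every row produced by a replacement has entries of magnitude at most $1/2$. ∎

### C. Removing a Frame

Let $A$ have orthonormal columns and let $T$ be expansive. We say that $A$ is *held by $T$ with constant* $\kappa\in(0,1]$ if there is an orthogonal matrix

$$Q=\begin{pmatrix}A&Q_{12}\\0&Q_{22}\end{pmatrix},$$

whose second block row may be empty, with the following property. For all $\Lambda\ge1$, the function

$$h_\Lambda(G)=\|G_{12}T^T\|_1+\Lambda\|G_{22}T^T\|_1+\|G_{21}\|$$

satisfies $h_\Lambda'(Q;X)\ge\kappa\|(X_{12},X_{22})\|$ for every tangent $X$ at $Q$.

**Lemma 4:** Suppose that $A$ is held by $T$, that $B$ and $C$ are expansive, and that $w\ge1$. The block $C$ may be empty. Then

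$$[wA\oplus C,B]_E\preceq[wI\oplus C\oplus w\Lambda I,\ B\oplus\Lambda T]_{E'},$$

where $E'$ consists of $E$ and all new positions. The weight $\Lambda$ is polynomial in $1/\kappa$, $w$, $\|B\|$, $\|C\|$ and the dimensions.

*Proof:* Split the rows of $U$ into $U_1,U_2$ according to $A\oplus C$, and embed $U$ as

$$\begin{pmatrix}AU_1&Q_{12}\\U_2&0\\0&Q_{22}\end{pmatrix}.$$

The old positions reproduce the old cost, and their Lipschitz constant does not depend on $\Lambda$. The new positions contribute $\Lambda h$, where, in this block partition,

$$h(G)=w\|G_{12}T^T\|_1+w\Lambda\|G_{32}T^T\|_1+w\|G_{31}B^T\|_1+\|CG_{22}T^T\|_1.$$

This function involves only entries that are constant on the image.

Again (8) describes a normal vector $Y$. Split the rows of $Z$ into $Z_1,Z_2$, and put

$$X=Q\begin{pmatrix}0&Z_1\\-Z_1^T&\Omega\end{pmatrix}.$$

Then $Y_{12}=X_{12}$, $Y_{32}=X_{22}$ and $Y_{22}=Z_2$. Also $\|Y_{31}\|=\|Q_{22}Z^T\|\ge\|X_{21}\|$. Therefore

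$$h'(G;Y)\ge w\,h'_\Lambda(Q;X)+\|Z_2\|\ge\kappa\|(Z_1,\Omega)\|+\|Z_2\|\ge\frac\kappa{\sqrt2}\|Y\|.$$

This bound is uniform in $\Lambda$, so (4) applies. ∎

### D. Graph Frames

Take a simple 4-regular graph with $t$ vertices. Place a copy of $F$, called a *gate*, at each vertex and at each edge. Connect the four live outputs of each vertex gate to its four edge gates, one to each. An edge gate then has two connected inputs and five *free* inputs.

The vertex outputs and the free inputs form $17t$ *wires*. The network defines an orthogonal matrix $Q=\Phi_2\Phi_1$. Here $\Phi_1$ applies the vertex gates and passes on the free inputs. Then $\Phi_2$ applies the edge gates and passes on the dead outputs.

Order the columns so that the inputs $(v,0)$ of the vertex gates come first, and the rows so that the dead outputs come last. The lower left block of $Q$ is zero. We call its upper left block $T$ a *graph frame*.

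For $i\ne j$, we have $\|\xi Fe_i+\eta Fe_j\|_1=|\xi|+|\eta|+\max(|\xi|,|\eta|)$. Summing over the edges gives

$$\|Ty\|_1=3\|y\|_1+\frac14\sum_{uv\text{ an edge}}\big||y_u|-|y_v|\big|.\tag{9}$$

**Lemma 5:** A graph frame is held by $I$, with $1/\kappa=O(t)$.

*Proof:* Write a tangent vector as $X=\Phi_2\Omega\Phi_1$, where $\Omega$ is skew and indexed by the wires. Let $S$ be $\operatorname{sign}Q$ with its dead rows multiplied by $\Lambda$.

There is at most one path between any input and output. Hence $S=\Phi_2\Delta\Phi_1$, where $\Delta$ is diagonal and equals $4$, $2\Lambda$ and $2$ on live, dead and free wires, respectively. It follows that $\langle S,X\rangle=\langle\Delta,\Omega\rangle=0$. Each column $(v,0)$ contributes zero to this sum, because $S=4Q$ on that column.

The linear part of $h'_\Lambda(Q;X)$ therefore vanishes. So $h'_\Lambda(Q;X)\ge\varepsilon$, where $\varepsilon$ is $\|X_{21}\|$ plus the sum of $|X_{ij}|$ over the zeros of $Q_{12}$ and $Q_{22}$. Suppose first that $\varepsilon=0$.

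(i) If $\omega'$ is a free input of an edge gate, the zeros in its column give $\Omega_{\omega\omega'}=0$ unless $\omega$ enters the same gate.

(ii) Call a wire *far from $v$* if it neither leaves gate $v$ nor enters an edge gate at $v$. For such a wire $\omega$, restrict row $\omega$ of $\Omega$ to the outputs of $v$. The zeros in columns $(v,1),\dots,(v,6)$ make this vector orthogonal to $Fe_1,\dots,Fe_6$. It is therefore a multiple of $Fe_0$.

(iii) Put $a_v=\Phi_1e_{(v,0)}$. Adding a multiple of $a_ua_v^T-a_va_u^T$ to $\Omega$ changes only $X_{11}$. For $u\ne v$, choose a live output $\omega$ of $u$ far from $v$, and a live output $\omega'$ of $v$ far from $u$. Use this freedom to make $\Omega_{\omega\omega'}=0$.

In the block of $\Omega$ indexed by the outputs of $u$ and $v$, (ii) forces row $\omega$ to vanish. By (ii) and skewness, all far columns then vanish, and so do all far rows. At most one entry remains, and it joins the two connected inputs of the edge gate $uv$. Thus $\Omega$ is a sum of skew blocks $\Omega_v$ on the outputs of vertex gates and $\Omega_e$ on the inputs of edge gates.

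(iv) Suppose that output $o$ of $v$ is input $i$ of $e$. On the rows of gate $e$, column $(v,j)$ of $Q$ equals $F_{oj}Fe_i$. The same part of $X$ equals

$$F_{oj}\,F\Omega_ee_i+(\Omega_vF)_{oj}\,Fe_i.\tag{10}$$

Choose $j\ne0$ with $F_{oj}\ne0$. Then $F\Omega_ee_i$ vanishes on the zeros of $Fe_i$. For a free input $i$, the same holds directly. Lemma 2 gives $\Omega_e=0$.

(v) Suppose that $F_{oj}=0$. If $o$ is live, then $j\ne0$, and (10) gives $(\Omega_vF)_{oj}=0$. If $o$ is dead, then $(\Omega_vF)_{oj}$ is itself an entry controlled by $\varepsilon$. Lemma 2 gives $\Omega_v=0$.

In this argument, each entry of $\Omega$ is shown to vanish by a bounded number of linear deductions, with coefficients independent of the graph. For general $\varepsilon$, the same deductions bound each entry of the adjusted $\Omega$ by an absolute constant times $\varepsilon$. Hence $\|(X_{12},X_{22})\|\le\|\Omega\|=O(t\varepsilon)$. ∎

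### E. Block Frames

**Lemma 6:** A block frame with $k$ blocks is held by a graph frame, with $1/\kappa=8\sqrt{kK}$.

*Proof:* We complete the frame to an orthonormal basis using the following groups of vectors.

- For each variable $v$, take all vectors $(\nu K)^{-1/2}((Me_v)\circ h)\otimes\chi_z$ except the frame column itself. Here $z\in C_v$, and $h$ runs over the columns of a Sylvester–Hadamard matrix placed on the $\nu$ blocks that $v$ meets.
- For each block $b$, take the vectors $K^{-1/2}e_b\otimes\chi_z$, where $z$ lies in no $C_v$ for which $v$ meets $b$.

Let these be the columns of $Q_{12}$, with the second block row of $Q$ empty. Write $\sigma_j$ for the sign vector of column $j$. Within a group, all columns have the same support, and all their nonzero entries have the same magnitude.

Each group uses every nonzero point of two distinct lines, with every $h$ in the first case. As $q\ge4$, every point of $\mathbb F_q^2$ is a sum of two such points. The products $\sigma_j\circ\sigma_{j'}$ within a group therefore include an orthogonal basis of sign vectors on its support.

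Every group has at least six members. Arrange them on a cycle and join those at distance one or two. Let $T$ be the graph frame of the union of these graphs.

Let $X$ be tangent at $Q$, with columns $x_j$, and put $\varepsilon=h'_\Lambda(Q;X)$. Tangency gives $\langle\sigma_j,x_j\rangle=0$. Applying (9) to each row, we obtain

$$\varepsilon\ge3\sum_j\|x_j\text{ outside }\operatorname{supp}\sigma_j\|_1+\frac14\sum_{jj'\text{ an edge}}\|\sigma_j\circ x_j-\sigma_{j'}\circ x_{j'}\|_1.$$

Fix a group and one member $j_0$, and put $\tau=\sigma_{j_0}\circ x_{j_0}$. Since the group's graph is connected, $\|x_j-\tau\circ\sigma_j\|_1\le4\varepsilon$ for all its members.

Tangency also gives $\langle x_j,\sigma_{j'}\rangle+\langle x_{j'},\sigma_j\rangle=0$ within the group. Hence $|\langle\tau,\sigma_j\circ\sigma_{j'}\rangle|\le4\varepsilon$. Parseval's identity gives $\|\tau\|\le4\varepsilon$, so $\|x_j\|\le8\varepsilon$. Summing squares over at most $kK$ columns proves the lemma. ∎

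### F. Completion of the Proof

Apply Lemma 4 to the block frames $A$ and $B$, using Lemma 6. This introduces graph frames $T_1$ and $T_2$. Apply Lemma 4 to these in turn, using Lemma 5. Suppressing the position sets and reordering direct summands, we get

$$[A,B]\preceq[I,\ B\oplus\Lambda_1T_1]\preceq[I\oplus\Lambda_2T_2,\ I\oplus\Lambda_1T_1]\preceq[D_1,\ I\oplus\Lambda_1T_1\oplus\Lambda_3I]\preceq[D_2,D_3],$$

where the $D_i$ are weight matrices.

Remove $D_3$ by Lemma 3. Then double the cost, so that all left weights are at least 2, and remove them by Lemma 3. The result is $[I,I]_{E'}$, and the embedded entries have magnitude at most $1/2$.

Each of these six reductions is affine with rational coefficients, takes polynomial time, and keeps a full position set full. ∎

## REFERENCES

[1] D.-T. Pham, "Blind separation of instantaneous mixture of sources based on order statistics," *IEEE Trans. Signal Process.*, vol. 48, no. 2, 2000.

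[2] S. Cruces, "Bounded component analysis of linear mixtures: A criterion of minimum convex perimeter," *IEEE Trans. Signal Process.*, vol. 58, no. 4, 2010.

[3] A. T. Erdogan, "On the convergence of symmetrically orthogonalized bounded component analysis algorithms for uncorrelated source separation," *IEEE Trans. Signal Process.*, vol. 60, no. 11, 2012.

[4] F. Vrins, J. A. Lee, and M. Verleysen, "A minimum-range approach to blind extraction of bounded sources," *IEEE Trans. Neural Netw.*, vol. 18, no. 3, 2007.

[5] D.-T. Pham and F. Vrins, "Discriminacy of the minimum range approach to blind separation of bounded sources," in *Proc. ESANN*, 2006.

[6] H. A. Inan, A. T. Erdogan, and S. Cruces, "Stationary point characterization for a class of BCA algorithms," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[7] N. Boumal, "Maximizing the 4-norm over orthogonal matrices has a benign landscape," *Race to the Bottom* (blog), 2024.

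[8] D. Jin, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group," arXiv:2607.12431, 2026.

[9] T. Frerix and J. Bruna, "Approximating orthogonal matrices with effective Givens factorization," in *Proc. ICML*, 2019.

[10] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," *Lecture Notes in Math.*, vol. 1346, 1988.

[11] W. M. Czarnecki, S. Osindero, R. Pascanu, and M. Jaderberg, "A deep neural network's loss surface contains every low-dimensional pattern," arXiv:1912.07559, 2019.

[12] A. S. Lewis, "Active sets, nonsmoothness, and sensitivity," *SIAM J. Optim.*, vol. 13, 2002.

[13] K. G. Murty and S. N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming," *Math. Program.*, vol. 39, 1987.

[14] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

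[15] M. Gürbüzbalaban and M. L. Overton, "On Nesterov's nonsmooth Chebyshev–Rosenbrock functions," *Nonlinear Anal.*, vol. 75, 2012.

[16] A. V. Geramita and J. Seberry, *Orthogonal Designs: Quadratic Forms and Hadamard Matrices*. New York: Marcel Dekker, 1979.
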